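\documentclass[10pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{geometry}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\J}{\mathcal{J}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\Uad}{\mathcal{U}_{ad}}
\newcommand{\LF}{L^2_{\mathcal{F}}}
\newcommand{\one}{\mathbf{1}}

\title{A Short Proof of the Stochastic Maximum Principle for Well-Posed Fractional Backward Stochastic Control Problems in Hilbert Spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper gives a short proof of the stochastic maximum principle (SMP) stated by Asadzade and Mahmudov for fractional backward stochastic evolution equations (FBSEEs) of order $\alpha\in(\frac12,1)$. Their assumptions on the coefficients, their adjoint equation and their Hamiltonian are kept. Two premises of their control problem are made explicit: the noise is nonzero, and every admissible control has a unique state and a well-defined cost. We show that under these premises the control cannot influence the state. The SMP then follows by pointwise minimization, without a variational equation or duality. A scalar linear-quadratic (LQ) example shows that solvability is not automatic and that the statement is false if either premise is dropped. Separately, we prove a maximum principle with a corrected adjoint equation for a modified state equation, which needs neither premise.
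\end{abstract}

\noindent\textbf{Mathematics Subject Classification (MSC 2020):} 93E20, 49K45, 60H20.

\section{Introduction}

Backward equations entered stochastic control as adjoint equations in the work of Bismut \cite{Bismut}. Pardoux and Peng \cite{PP} solved the nonlinear equation, and Hu and Peng \cite{HP} carried the theory to evolution equations in Hilbert spaces. Mahmudov and McKibben \cite{MM} took a backward evolution equation as the controlled system and obtained a maximum principle for it.

For systems with memory, the corresponding objects are backward stochastic Volterra equations, whose martingale integrand depends on two times; see Yong \cite{Yong}. Mahmudov and Ahmadova \cite{MA} used such an integrand for Caputo equations, and Wang and Zheng \cite{WZ} treated singular kernels in infinite dimensions. The second time variable matters. Wang, Yong and Zhou \cite[Example 1.2]{WYZ} exhibit a backward equation with an anticipating generator that has no adapted solution, because its integrand would have to depend on both times. This is the closest precedent we know for the obstruction used below.

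Recently, Asadzade and Mahmudov \cite[Theorem 3.3]{AM} stated an SMP for an FBSEE whose unknown integrand depends on one time only. Their argument passes through a variational equation, second and fourth moment bounds, a remainder estimate, an expansion of the cost, and a duality identity that is stated without proof. We know of no other proof of their theorem.

The main purpose of this paper is to prove that theorem without any of these steps. The proof rests on two observations. First, the singular kernel makes the It\^o integral too large on short intervals to be cancelled by the other terms, so the integrand vanishes. Second, the equation that remains is solved path by path from the terminal time. The state at time $t$ is then unaffected by the past of the control, and adaptedness prevents it from being affected by the future. Only the running cost is left to minimize.

The scope of the result is as follows. Before posing their problem, the authors of \cite{AM} assert that every admissible control has a unique state and a well-defined cost. This is needed to define the cost on the set over which it is minimized, but it does not follow from their assumptions. We state it as a hypothesis, together with the requirement that the Wiener process is not identically zero. Under these two premises we prove their theorem in full. Without either one it is false. The proof also shows that the theorem holds for a degenerate reason, so we add a short, independent treatment of a modified equation on which the control does act.

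Section 2 fixes notation and records a standard estimate. Section 3 proves the SMP. Section 4 contains the LQ counterexample, and Section 5 treats the modified equation. The proof of the main result, Theorem \ref{thm:smp}, uses only Sections 2 and 3.

\section{Preliminaries}

Let $H,U,E$ be real separable Hilbert spaces, let $b>0$, and let $\alpha\in(\frac12,1)$. Let $B$ be an $E$-valued $Q$-Wiener process with $\operatorname{Tr}Q<\infty$ on a complete probability space $(\Omega,\F,\PP)$. Its augmented natural filtration is $\{\F_t\}$, so $\F_0$ is trivial. We write $\E_t=\E[\,\cdot\mid\F_t]$, and $L_2^0$ for the Hilbert--Schmidt operators from $Q^{1/2}E$ to $H$.

For a Hilbert space $V$, let $\LF(V)$ be the space of progressively measurable $V$-valued processes with $\|f\|_2^2=\E\int_0^b\|f_t\|^2dt<\infty$. Its inner product is $(\cdot,\cdot)$. For processes, ``a.e.'' refers to $dt\otimes\PP$.

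\begin{definition}[\cite{Zhou}]
The \emph{Wright function} is
\[
W_\alpha(r)=\sum_{k\ge1}\frac{(-r)^{k-1}}{(k-1)!\,\Gamma(1-\alpha k)}.
\]
It is nonnegative on $[0,\infty)$, and $\int_0^\infty r^kW_\alpha(r)\,dr=k!/\Gamma(1+\alpha k)$ for $k=0,1,\dots$.
\end{definition}

\begin{definition}[\cite{Zhou}]
Let $A$ generate a $C_0$-semigroup $S$ on $H$. The \emph{fractional resolvent operators} are
\[
S_\alpha(t)=\int_0^\infty W_\alpha(r)S(t^\alpha r)\,dr,\qquad
P_\alpha(t)=\int_0^\infty \alpha rW_\alpha(r)S(t^\alpha r)\,dr.
\]
\end{definition}

By the moment formula, $W_\alpha$ has all exponential moments. Dominated convergence therefore gives, with $c=1/\Gamma(\alpha)$ and some $M>0$,
\begin{equation}\label{res}
S_\alpha,P_\alpha\text{ are strongly continuous on }[0,b],\qquad
\|S_\alpha\|,\|P_\alpha\|\le M,\qquad P_\alpha(0)=c\,\mathrm{Id},\quad c\ne0.
\end{equation}
Section 3 uses no other property of these operators.\footnote{In \cite[Definition 2.5]{AM} the weight $\alpha r$ is printed in $S_\alpha$, and the Wright function has index $-\alpha$. We follow the standard definition. We also read $x_b$ as $\xi$, $\Psi$ as $\psi$, and $h$ as real-valued in \cite[Section 3]{AM}.} Put
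\[
K(t)=t^{\alpha-1}P_\alpha(t),\qquad w(t)=\frac{(b-t)^{\alpha-1}}{\Gamma(\alpha)},\qquad
N=M^2\int_0^bt^{2\alpha-2}dt<\infty.
\]
The Cauchy--Schwarz inequality gives
\begin{equation}\label{CS}
\Big\|\int_t^bK(s-t)f_s\,ds\Big\|^2\le N\int_t^b\|f_s\|^2ds.
\end{equation}
The following is the usual weighted-norm argument for forward Volterra equations.

\begin{lemma}\label{lem:fwd}
Let $L=K$ or $L=K^*$. For $g=(g^1,g^2)\in\LF(H\times L_2^0)$, put
\[
(V_Lg)_t=\int_0^tL(t-s)g^1_s\,ds+\int_0^tL(t-s)g^2_s\,dB_s.
\]
Then $\|e^{-\lambda\cdot}V_Lg\|_2\le c_\lambda\|e^{-\lambda\cdot}g\|_2$, where $c_\lambda\to0$ as $\lambda\to\infty$. If $\varphi\in\LF(H)$ and the linear maps $F_t:H\to H\times L_2^0$ are uniformly bounded and strongly progressively measurable, then $\psi=\varphi+V_L(F\psi+g)$ has a unique solution in $\LF(H)$.
\end{lemma}

\begin{proof}
By Cauchy--Schwarz and the It\^o isometry,
\begin{equation}\label{fwd}
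\E\|(V_Lg)_t\|^2\le(b+1)M^2\int_0^t(t-s)^{2\alpha-2}\,\E\|g_s\|^2ds.
\end{equation}
Multiply by $e^{-2\lambda t}$ and integrate. This gives the bound with $c_\lambda^2=(b+1)M^2\int_0^be^{-2\lambda r}r^{2\alpha-2}dr$. For large $\lambda$, the right side of the equation for $\psi$ is thus a contraction in the weighted norm.
\end{proof}

\section{Stochastic maximum principle}

The controlled system of \cite{AM} is
\begin{equation}\label{state}
x_t=S_\alpha(b-t)\xi+\int_t^bK(s-t)\kappa(s,x_s,z_s,u_s)\,ds+\int_t^bK(s-t)z_s\,dB_s,
\end{equation}
and the cost is
\begin{equation}\label{cost}
\J(u)=\E h(x_0)+\E\int_0^bw(s)\,l(s,x_s,z_s,u_s)\,ds.
\end{equation}
Here $\xi\in L^2(\Omega,\F_b;H)$ and $u\in\Uad=\LF(U)$. The maps $\kappa$ and $l$ are measurable on $[0,b]\times H\times L_2^0\times U$, with values in $H$ and $\mathbb R$, and $h:H\to\mathbb R$.

A \emph{solution} is an adapted pair $(x,z)\in\LF(H\times L_2^0)$ satisfying \eqref{state} almost surely for a.e.\ $t$ and for $t=0$. We then call $(x,z,u)$ an \emph{admissible triple}. The proof is unchanged if \eqref{state} is required for every $t$.

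\begin{assumption}\label{as1}
The maps $\kappa,l,h$ are of class $C^1$ in $(x,z,u)$, and for some $C>0$,
\[
\|\kappa_x\|+\|\kappa_z\|\le C,\qquad \|l_x\|+\|h_x\|\le C(1+\|x\|),\qquad \|l_z\|\le C(1+\|z\|).
\]
\end{assumption}

\begin{assumption}\label{as2}
\leavevmode
\begin{enumerate}
\item[(i)] $Q\ne0$.
\item[(ii)] For every $u\in\Uad$, equation \eqref{state} has a unique solution and $\J(u)$ is well defined, the value $+\infty$ being allowed.
\end{enumerate}
\end{assumption}

Assumption \ref{as1} is \cite[Assumption 3.1]{AM}. Assumption \ref{as2}(i) says that noise is present, and (ii) is the assertion that precedes Problem A in \cite{AM}.

\paragraph{Problem A.} Minimize $\J$ over $\Uad$. An admissible triple $(x^0,z^0,u^0)$ is \emph{optimal} if $\J(u^0)$ is finite and equals $\inf_{\Uad}\J$.

\medskip
Fix an admissible triple $(x^0,z^0,u^0)$. When $g$ is $\kappa$, $l$ or one of their derivatives, write
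\[
g[t]=g(t,x^0_t,z^0_t,u^0_t),\qquad \Delta_vg_t=g(t,x^0_t,z^0_t,v)-g[t]\quad(v\in U).
\]
The adjoint equation and the Hamiltonian of \cite{AM} are
\begin{align}
\psi_t&=S_\alpha(t)h_x(x^0_0)+\int_0^tK(t-s)\big(\kappa_x^*[s]\psi_s+l_x[s]\big)ds
+\int_0^tK(t-s)\big(\kappa_z^*[s]\psi_s+l_z[s]\big)dB_s,\label{adj}\\
\mathcal H(t,v)&=\E\big\langle\kappa(t,x^0_t,z^0_t,v),\psi_t\big\rangle-w(t)\,l(t,x^0_t,z^0_t,v).\label{ham}
\end{align}
For $v\in U$ and a progressive set $G\subset[0,b]\times\Omega$, let $u^G\in\Uad$ equal $v$ on $G$ and $u^0$ elsewhere.

\begin{lemma}\label{lem:zero}
Let $\eta\in L^2(\Omega,\F_b;H)$, $f\in\LF(H)$ and $q\in\LF(L_2^0)$. If
\[
y_t=S_\alpha(b-t)\eta+\int_t^bK(s-t)f_s\,ds+\int_t^bK(s-t)q_s\,dB_s
\]
is $\F_t$-measurable for a.e.\ $t$, then $q=0$.
\end{lemma}

\begin{proof}
Let $0<\varepsilon<b/2$ and $\Pi_t=\E_{t+\varepsilon}-\E_t$. For $\zeta\in L^2(\Omega;H)$, orthogonality gives $\E\|\Pi_t\zeta\|^2=\E\|\E_{t+\varepsilon}\zeta\|^2-\E\|\E_t\zeta\|^2$. The integral in $t$ telescopes, so
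\begin{equation}\label{tel}
\int_0^{b-\varepsilon}\E\|\Pi_t\zeta\|^2dt\le\varepsilon\,\E\|\zeta\|^2.
\end{equation}
For a.e.\ $t$, the integrand $K(\cdot-t)q$ is square integrable by Fubini's theorem, and $\Pi_ty_t=0$. This reads
\[
\int_t^{t+\varepsilon}K(s-t)q_s\,dB_s=-S_\alpha(b-t)\Pi_t\eta-\int_t^bK(s-t)\Pi_tf_s\,ds.
\]
The It\^o isometry, \eqref{CS} and \eqref{tel} give
\[
\int_0^{b-\varepsilon}\E\int_t^{t+\varepsilon}\|K(s-t)q_s\|^2ds\,dt\le2\varepsilon\big(M^2\E\|\eta\|^2+N\|f\|_2^2\big).
\]
Keep only $s\in[\varepsilon,b-\varepsilon]$, substitute $t=s-\varepsilon\theta$, and divide by $\varepsilon^{2\alpha-1}$:
\[
\int_0^1\theta^{2\alpha-2}\,\E\int_\varepsilon^{b-\varepsilon}\|P_\alpha(\varepsilon\theta)q_s\|^2ds\,d\theta=O(\varepsilon^{2-2\alpha}).
\]
As $\varepsilon\to0$, the left side tends to $c^2\|q\|_2^2/(2\alpha-1)$, by \eqref{res} and dominated convergence. The right side tends to $0$ because $\alpha<1$.
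\end{proof}

\begin{theorem}\label{thm:rigid}
Under Assumptions \ref{as1} and \ref{as2}, every admissible triple $(x^0,z^0,u^0)$ satisfies $\Delta_v\kappa=0$ a.e., for each $v\in U$.
\end{theorem}

\begin{proof}
Fix $v\in U$ and $n\ge1$, and let $\Sigma=\{(t,\omega):\|\Delta_v\kappa_t\|\le n\}$. It suffices to show that $\Delta_v\kappa=0$ a.e.\ on $\Sigma$.

\emph{Step 1: a pathwise equation.} For a progressive set $G\subset\Sigma$, write the state of $u^G$ as $(x^0+p^G,z^0+q^G)$. The drifts of the two states differ by at most $C(\|p^G\|+\|q^G\|)+n$, which is square integrable. Subtract the two state equations and apply Lemma \ref{lem:zero} with $\eta=0$. We get $q^G=0$ and
\begin{equation}\label{path}
p^G_t=\int_t^bK(s-t)\big(\kappa(s,x^0_s+p^G_s,z^0_s,u^G_s)-\kappa[s]\big)ds.
\end{equation}
Almost surely the right side is a convolution of two $L^2$ functions, so it is continuous in $t$. We use this version of $p^G$. It is still $\F_t$-measurable for a.e.\ $t$.

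For progressive $G,G'\subset\Sigma$, a time $r\in[0,b)$ and an event $\Lambda$,
\begin{equation}\label{loc}
\one_G=\one_{G'}\text{ on }[r,b]\times\Lambda
\quad\Longrightarrow\quad
p^G=p^{G'}\text{ on }[r,b],\text{ a.s.\ on }\Lambda.
\end{equation}
Indeed, \eqref{path} and \eqref{CS} give $\|p^G_t-p^{G'}_t\|^2\le NC^2\int_t^b\|p^G_s-p^{G'}_s\|^2ds$ there, and Gronwall's inequality applies to each path.

\emph{Step 2: the state does not move.} Since $Q\ne0$, some coordinate $\beta=\langle B,e\rangle$ is a standard real Brownian motion. Fix $G$ and $r\in(0,b)$. Let $\Lambda$ be either $\{\beta_r>0\}$ or its complement. The set $G'=G\cap([r,b]\times\Lambda)$ is progressive because $\Lambda\in\F_r$.

Compare $G'$ with the empty set, for which $p^\emptyset=0$. By \eqref{loc}, $p^{G'}$ vanishes on all of $[0,b]$, a.s.\ on $\Lambda^c$. Hence, for a.e.\ $t<r$,
\[
0=\E\big[\|p^{G'}_t\|\one_{\Lambda^c}\big]=\E\big[\|p^{G'}_t\|\,\PP(\Lambda^c\mid\F_t)\big].
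\]
The conditional probability is a.s.\ positive, since $\beta_r-\beta_t$ is a nondegenerate Gaussian variable independent of $\F_t$. Thus $p^{G'}_t=0$ a.s., and continuity gives $p^{G'}_r=0$ a.s.

Now compare $G'$ with $G$. By \eqref{loc}, $p^G_r=p^{G'}_r=0$ a.s.\ on $\Lambda$. This holds for both choices of $\Lambda$ and every $r$, so $p^G\equiv0$.

\emph{Step 3: the drift does not move.} Take $G=\Sigma\cap([0,\tau]\times\Omega)$ in \eqref{path}. Almost surely,
\[
\int_t^\tau K(s-t)\one_\Sigma(s)\Delta_v\kappa_s\,ds=0\qquad\text{for all rational }0\le t<\tau<b.
\]
Extend this to real $\tau$ by continuity and differentiate in $\tau$. For a.e.\ $s$ we obtain $P_\alpha(s-t)\one_\Sigma(s)\Delta_v\kappa_s=0$ for all rational $t\in[0,s)$. Let $t\uparrow s$ and use $P_\alpha(0)=c\,\mathrm{Id}$.
\end{proof}

\begin{theorem}[{the SMP of \cite[Theorem 3.3]{AM}}]\label{thm:smp}
Under Assumptions \ref{as1} and \ref{as2}, let $(x^0,z^0,u^0)$ be optimal for Problem A. Then \eqref{adj} has a unique solution $\psi\in\LF(H)$, and
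\begin{equation}\label{max}
\mathcal H(t,v)\le\mathcal H(t,u^0_t)\qquad\text{for all }v\in U,\ \text{a.e. }t\in[0,b],\ \PP\text{-a.s.}
\end{equation}
\end{theorem}

\begin{proof}
The vector $x^0_0$ is deterministic, and $l_x[\cdot]$ and $l_z[\cdot]$ are square integrable. So Lemma \ref{lem:fwd} provides $\psi$.

Fix $v\in U$ and put $G=\{\Delta_vl<0\}$. By Theorem \ref{thm:rigid}, $(x^0,z^0)$ is also the state of $u^G$. Therefore
\[
0\le\J(u^G)-\J(u^0)=\E\int_0^bw(t)\one_G(t)\Delta_vl_t\,dt,
\]
and $G$ is a null set. Let $v$ run through a countable dense subset of $U$ and use continuity in $v$. Outside a single null set,
\[
\Delta_v\kappa_t=0\quad\text{and}\quad\Delta_vl_t\ge0\qquad\text{for all }v\in U.
\]
In particular $\kappa[t]=\kappa(t,x^0_t,z^0_t,0)$, whose norm is at most $\|\kappa(t,0,0,0)\|+C(\|x^0_t\|+\|z^0_t\|)$. So for a.e.\ $t$ the expectation in \eqref{ham} is finite and equals $\E\langle\kappa[t],\psi_t\rangle$ for every $v$. Hence $\mathcal H(t,u^0_t)-\mathcal H(t,v)=w(t)\Delta_vl_t\ge0$.
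\end{proof}

\begin{remark}
One can choose $\psi$ so that \eqref{adj} holds for every $t$. Indeed, $\kappa[t]$ differs from the deterministic function $\kappa(t,0,0,0)$ by an element of $\LF(H)$, so Lemma \ref{lem:zero} with $\eta=\xi$ gives $z^0=0$. Then $l_z[\cdot]$ is bounded, and the terms of \eqref{adj} not containing $\psi$ are bounded in $L^2(\Omega;H)$ uniformly in $t$. By \eqref{fwd}, the contraction argument also works in the norm $\sup_te^{-\lambda t}(\E\|\psi_t\|^2)^{1/2}$.
\end{remark}

\begin{remark}
Assumption \ref{as2} is restrictive but can be satisfied. In addition to Assumption \ref{as1}, let $Q\neq0$ and $l\ge0$, let $\xi$ be deterministic, and let $\kappa$ be independent of $u$ with $\kappa(\cdot,0,0)\in L^2(0,b;H)$. Lemma \ref{lem:zero} forces $z=0$, and \eqref{state} becomes a uniquely solvable deterministic Volterra equation.
\end{remark}

\section{Backward Linear Quadratic Problem}

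We now show that neither part of Assumption \ref{as2} can be omitted. Take $H=U=E=\mathbb R$ and
\begin{equation}\label{lq}
A=0,\qquad\xi=1,\qquad\kappa=u,\qquad l=u^2,\qquad h(x)=x^2.
\end{equation}
This is an instance of the LQ problem in \cite[Section 4]{AM}, and it satisfies Assumption \ref{as1}. Here $S_\alpha=1$ and $K(t)=t^{\alpha-1}/\Gamma(\alpha)$. Put
\[
a=\Big(1+\int_0^b\frac{K(t)^2}{w(t)}\,dt\Big)^{-1}>0,\qquad u^0_t=-\frac{aK(t)}{w(t)}.
\]
Since $K\in L^2$ and $1/w$ is bounded, $u^0\in\Uad$.

\begin{theorem}\label{thm:lq}
For the data \eqref{lq} and any $Q\ge0$, the control $u^0$ has a state and minimizes the cost among all admissible triples, but \eqref{max} fails at every $t\in(0,b)$. If $Q=0$, Assumption \ref{as2}(ii) holds. If $Q\ne0$, some $u\in\Uad$ has no state.
\end{theorem}

\begin{proof}
By Lemma \ref{lem:zero}, every solution has $z=0$ and $x_t=1+\int_t^bK(s-t)u_s\,ds$. For deterministic $u$ this formula does define a solution. If $Q=0$, every control is deterministic, so Assumption \ref{as2}(ii) holds. If $Q\ne0$, the control $u=B_{b/2}\one_{[b/2,b]}$ gives a process $x$ that is not adapted.

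For $u^0$ we have $x^0_0=1-a(a^{-1}-1)=a$. For any admissible triple of finite cost, the identity $wu^0=-aK$ gives $a(x_0-a)+\int_0^bwu^0(u-u^0)\,dt=0$. Expanding the squares,
\[
\J(u)-\J(u^0)=\E(x_0-a)^2+\E\int_0^bw\,(u-u^0)^2dt\ge0.
\]
Equation \eqref{adj} gives $\psi\equiv2a$, so $\mathcal H(t,v)=2av-w(t)v^2$. Since $u^0_t<0$, we have $\mathcal H(t,u^0_t)<0=\mathcal H(t,0)$.
\end{proof}

Thus the SMP fails for $Q=0$. It also fails for $Q\neq0$ if one drops (ii) and minimizes only over the controls that have a state.

\section{A Modified State Equation}

This section gives one way to repair the model. It is not needed for Theorem \ref{thm:smp}.

\subsection{Formulation}

We use the martingale representation theorem \cite[Section 2.2]{GM}: every $\eta\in L^2(\Omega,\F_b;H)$ equals $\E\eta+\int_0^bD_t\eta\,dB_t$ for a unique $D\eta\in\LF(L_2^0)$. Put
\[
R_t\eta=(\E_t\eta,-D_t\eta),\qquad(\T f)_t=\int_t^bK(s-t)R_tf_s\,ds\quad(f\in\LF(H)),
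\]
where operators act on each component. The map $R$ is linear and $\|R\eta\|_2^2\le(b+1)\E\|\eta\|^2$. Hence $R_tf_s$ has a jointly measurable version, and $\T:\LF(H)\to\LF(H\times L_2^0)$ is bounded. For $X=(x,z)$, replace \eqref{state} by
\begin{equation}\label{new}
\begin{aligned}
X_t&=S_\alpha(b-t)R_t\xi+\big(\T\kappa(\cdot,X,u)\big)_t\quad\text{a.e.},\\
x_0&=S_\alpha(b)\E\xi+\int_0^bK(s)\,\E\kappa(s,X_s,u_s)\,ds.
\end{aligned}
\end{equation}
We keep the cost \eqref{cost} and use the controls $\mathcal U'=\{u\in\Uad:\kappa(\cdot,0,0,u)\in\LF(H)\}$.

To see where \eqref{new} comes from, replace $K(s-t)z_s$ in \eqref{state} by a free integrand $Z(t,s)$. For a given drift $f$, martingale representation gives
\[
Z(t,r)=-S_\alpha(b-t)D_r\xi-\int_r^bK(s-t)D_rf_s\,ds,
\]
as in \cite[proof of Lemma 3.1]{MA}. Equation \eqref{new} takes $z_t$ to be this expression at $r=t$. Equations whose drift involves the diagonal of $Z$ were introduced by Wang and Yong \cite{WY} and studied by Hern\'andez and Possama\"i \cite{HePo}. For $Q=0$, \eqref{new} is \eqref{state}.

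\subsection{Adjoint Equation and Maximum Principle}

The adjoint equation becomes
\begin{equation}\label{newadj}
\begin{aligned}
\psi_t=K(t)^*h_x(x^0_0)&+\int_0^tK(t-s)^*\big(\kappa_x^*[s]\psi_s+w(s)l_x[s]\big)ds\\
&-\int_0^tK(t-s)^*\big(\kappa_z^*[s]\psi_s+w(s)l_z[s]\big)dB_s.
\end{aligned}
\end{equation}
For $\tau<b$ the weight $w$ is bounded on $[0,\tau]$. By Lemma \ref{lem:fwd}, \eqref{newadj} has a unique solution that is square integrable on every such $[0,\tau]\times\Omega$.

The proof below spreads the spike over many short intervals. This is a classical device \cite{LiYong}, which Lin and Yong \cite{LinYong} applied to deterministic singular Volterra equations.

\begin{theorem}\label{thm:new}
Let Assumption \ref{as1} hold, with any $Q\ge0$ of finite trace. For each $u\in\mathcal U'$, equation \eqref{new} has a unique solution in $\LF(H\times L_2^0)$. If $u^0$ minimizes the resulting cost among the controls in $\mathcal U'$ of finite cost, then the solution of \eqref{newadj} satisfies, a.e.,
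\[
\langle\psi_t,\Delta_v\kappa_t\rangle+w(t)\Delta_vl_t\ge0\qquad\text{for all }v\in U.
\]
\end{theorem}

\begin{proof}
\emph{Step 1: solvability.} Fubini's theorem and the It\^o isometry give $\T^*(g^1,g^2)=V_{K^*}(g^1,-g^2)$. Taking adjoints in Lemma \ref{lem:fwd}, we get $\|e^{\lambda\cdot}\T f\|_2\le c_\lambda\|e^{\lambda\cdot}f\|_2$. Choose $\lambda$ with $Cc_\lambda\le\frac12$. Then \eqref{new} is a fixed-point equation for a contraction. If $X$ and $X^0$ are the states of $u$ and $u^0$, the same bound gives
\begin{equation}\label{stab}
\|X-X^0\|_2\le2e^{\lambda b}\|\T d\|_2,\qquad d=\kappa(\cdot,X^0,u)-\kappa[\cdot].
\end{equation}
Since $(\T f)_t$ uses $f$ only on $[t,b]$, the contraction also works on $(\tau,b]$. Thus $X=X^0$ there whenever $u=u^0$ there.

\emph{Step 2: the perturbation.} Fix $v\in U$, $n\ge1$ and $\tau<b$. Put
\begin{gather*}
\Phi=\langle\psi,\Delta_v\kappa\rangle+w\Delta_vl,\\
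G=\{t\le\tau,\ \Phi<0,\ \|\Delta_v\kappa\|+|\Delta_vl|\le n\},\qquad\phi(t)=\E[\one_G(t)\Phi_t].
\end{gather*}
Then $\phi\in L^1(0,b)$. It suffices to prove $\int_0^b\phi\ge0$. Indeed, $G$ is then null, and we conclude by letting $n\to\infty$ and $\tau\uparrow b$ and using a countable dense set of $v$.

For $\varepsilon\in(0,1)$ let $I=[0,b]\cap\bigcup_{j\ge0}[j\delta,(j+\varepsilon)\delta)$. For small enough $\delta=\delta(\varepsilon)$,
\begin{equation}\label{I}
|I|\le2b\varepsilon,\qquad\Big|\int_I\phi-\varepsilon\int_0^b\phi\Big|\le\varepsilon^2,\qquad
\sup_t\int_{I\cap(t,b]}\|K(s-t)\|^2ds\le2N\varepsilon.
\end{equation}
The first two bounds hold because $\one_I\to\varepsilon$ weak-$*$ in $L^\infty$ as $\delta\to0$. For the third, each interval $[t+j\delta,t+(j+1)\delta)$ meets $I$ in measure at most $\varepsilon\delta$, and $r^{2\alpha-2}$ is decreasing. So the integral is at most $M^2\int_0^\delta r^{2\alpha-2}dr+N\varepsilon$.

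Let $u$ equal $v$ on $G\cap(I\times\Omega)$ and $u^0$ elsewhere. Then $\|d\|\le n\one_I$, so $u\in\mathcal U'$. By Cauchy--Schwarz and \eqref{I},
\[
\|\T d\|_2^2\le2N\varepsilon\int_I\|Rd_s\|_2^2\,ds=O(\varepsilon^2).
\]
By \eqref{stab}, $Y=X-X^0$ satisfies $\|Y\|_2=O(\varepsilon)$. Let $\bar\kappa$ and $\bar l$ be the averages over $\theta\in[0,1]$ of the derivatives $\kappa_X$ and $l_X$ at $(s,X^0_s+\theta Y_s,u_s)$, and put $f=d+\bar\kappa Y$. Then $Y=\T f$, and both $Y$ and $f$ vanish after $\tau$. Using \eqref{I} again,
\[
y:=x_0-x^0_0=\int_0^bK(s)\,\E f_s\,ds=O(\varepsilon).
\]

\emph{Step 3: duality.} We work on $[0,\tau]\times\Omega$. Pairing \eqref{newadj} with $f$ gives
\[
(\psi,f)=\langle h_x(x^0_0),y\rangle+\big(\kappa_X^*[\cdot]\psi+wl_X[\cdot],\,Y\big).
\]
The running costs differ by $w\one_{G}\one_I\Delta_vl+w\langle\bar l,Y\rangle$, which is integrable. The terminal costs differ by $\langle h_x(x^0_0),y\rangle+o(\varepsilon)$. Consequently
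\[
0\le\J(u)-\J(u^0)=\int_I\phi+(\rho,Y)+o(\varepsilon),\qquad
\rho=(\bar\kappa-\kappa_X[\cdot])^*\psi+w(\bar l-l_X[\cdot]).
\]
As $\varepsilon\to0$, both $Y$ and $\one_I$ tend to $0$ in $L^2$. By continuity of the derivatives, $\rho\to0$ in measure. Also $\|\rho\|\le C'(1+\|\psi\|+\|X^0\|+\|Y\|)$ with $C'$ independent of $\varepsilon$. Vitali's theorem gives $\rho\to0$ in $L^2$, so $(\rho,Y)=o(\varepsilon)$. Divide by $\varepsilon$ and use \eqref{I} to get $\int_0^b\phi\ge0$.
\end{proof}

For the example \eqref{lq}, equation \eqref{newadj} gives $\psi=2aK$. The minimizer of $2aK(t)v+w(t)v^2$ is $-aK(t)/w(t)$, which is the optimal control of Theorem \ref{thm:lq}.

\section*{Conclusion}

Under Assumption \ref{as1}, the results are as follows.

$\bullet$ With nonzero noise and a problem that is well posed for every admissible control, the SMP of \cite{AM} holds as stated. The reason is that the control cannot affect the state.

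$\bullet$ If either premise is removed, the statement fails for a scalar LQ problem.

$\bullet$ The modified equation \eqref{new} is uniquely solvable whenever $\kappa(\cdot,0,0,u)$ is square integrable. Its optimal controls of finite cost satisfy a maximum principle with the adjoint equation \eqref{newadj}.

\begin{thebibliography}{99}

\bibitem{AM} J.~A. Asadzade and N.~I. Mahmudov, Stochastic maximum principles and linear-quadratic optimal control problems for fractional backward stochastic evolution equations in Hilbert spaces, arXiv:2601.01631 (2026).

\bibitem{Bismut} J.-M. Bismut, Conjugate convex functions in optimal stochastic control, \emph{J. Math. Anal. Appl.} 44 (1973), 384--404.

\bibitem{GM} L. Gawarecki and V. Mandrekar, \emph{Stochastic Differential Equations in Infinite Dimensions}, Springer, 2011.

\bibitem{HePo} C. Hern\'andez and D. Possama\"i, A unified approach to well-posedness of type-I backward stochastic Volterra integral equations, arXiv:2007.12258 (2020).

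\bibitem{HP} Y. Hu and S. Peng, Adapted solution of a backward semilinear stochastic evolution equation, \emph{Stoch. Anal. Appl.} 9 (1991), 445--459.

\bibitem{LiYong} X. Li and J. Yong, \emph{Optimal Control Theory for Infinite Dimensional Systems}, Birkh\"auser, 1995.

\bibitem{LinYong} P. Lin and J. Yong, Controlled singular Volterra integral equations and Pontryagin maximum principle, arXiv:1712.05911 (2017).

\bibitem{MA} N.~I. Mahmudov and A. Ahmadova, Some results on backward stochastic differential equations of fractional order, arXiv:2109.11461 (2021).

\bibitem{MM} N.~I. Mahmudov and M.~A. McKibben, On backward stochastic evolution equations in Hilbert spaces and optimal control, \emph{Nonlinear Anal.} 67 (2007).

\bibitem{PP} E. Pardoux and S. Peng, Adapted solution of a backward stochastic differential equation, \emph{Systems Control Lett.} 14 (1990), 55--61.

\bibitem{WY} H. Wang and J. Yong, Time-inconsistent stochastic optimal control problems and backward stochastic Volterra integral equations, \emph{ESAIM Control Optim. Calc. Var.} 27 (2021).

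\bibitem{WYZ} H. Wang, J. Yong and C. Zhou, Backward stochastic differential equations and backward stochastic Volterra integral equations with anticipating generators, arXiv:2206.12530 (2022).

\bibitem{WZ} T. Wang and M. Zheng, Singular backward stochastic Volterra integral equations in infinite dimensional spaces, arXiv:2312.04094 (2023).

\bibitem{Yong} J. Yong, Well-posedness and regularity of backward stochastic Volterra integral equations, \emph{Probab. Theory Related Fields} 142 (2008), 21--77.

\bibitem{Zhou} Y. Zhou, \emph{Basic Theory of Fractional Differential Equations}, World Scientific, 2014.

\end{thebibliography}

\end{document}
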